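# How Many Quadrature Points Does a Log-Linear Semiparametric Spatial Point Process Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The efficiency theory of Lin, Park, Zahasky and Kang for semiparametric spatial point processes uses exact integrals of the covariate maps, whereas an implementation evaluates the maps at finitely many locations. We prove a worst-case lower bound on the number of evaluations. It holds for every estimator and every adaptive choice of locations.

We consider a log-linear Poisson process on a square of area $n$, with one bounded target covariate and $q$ nuisance covariates whose density is bounded above and below. The nuisance effect and the least favorable direction have known Hölder smoothness $\alpha,\beta>0$. The nuisance covariates vary by $O(\ell^\gamma)$ on dyadic squares of side $\ell$, where $0\le\gamma<2/q$.

If the locations are chosen in advance, root-$n$ estimation needs of order $n^{\max(1,r_0)}$ of them, where $r_0=q/\{2(\alpha+\beta)\}$. Adaptive placement lowers the exponent exactly when $r_0$ exceeds $r_1=(q+2/\gamma)/(q+2\beta)$, and it then becomes $r_1+\{1-\gamma(q+2\beta)/2\}_+(r_0-r_1)$. We construct estimators that attain these exponents, and they remain root-$n$ consistent for non-Poisson processes with weak pairwise dependence. Outside one boundary case and one saturated regime, the bounds match up to constants, and the efficiency bound is attainable if and only if the budget is of larger order than the root-$n$ threshold.

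## 1 Introduction

### 1.1 Background and motivation

Lin et al. (2024) model the intensity of a spatial point pattern through a parametric target effect and a nonparametric nuisance effect. They derive the efficiency bound for Poisson patterns and attain it by cross-fitting. Their argument requires the nuisance effect to be estimated at the fourth-root rate. With $q$ nuisance covariates and smoothness $l$, their Theorem 5 delivers this rate only when $l>q+1$.

For the log-linear link, this smoothness is not a statistical necessity. The profile score is free of the nuisance effect, as in the conditional Poisson likelihood of Hausman et al. (1984). That score, however, involves integrals over level sets of the covariate maps. Software replaces integrals by sums over quadrature or dummy points (Berman and Turner, 1992; Baddeley et al., 2014), and each point costs one evaluation of the covariates and one row of a regression. Lin et al. report quadrature bias in simulations, while their theory takes the approximation to be as accurate as needed. How far their conditions can be weakened therefore depends on the number of points allowed.

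For parametric intensities, Rathbun et al. (2007), Waagepetersen (2008) and Baddeley et al. (2014) quantify the variance added by particular sampling schemes. There, a number of dummy points proportional to the area suffices for the root-$n$ rate. For i.i.d. data, Robins et al. (2009) show that root-$n$ estimation of certain functionals of two nuisance functions requires $\alpha+\beta\ge q/2$. Recent work weakens rate conditions by higher-order debiasing (Chang and Kuchibhotla, 2026), or bounds the error of a spatial regression observed at limited resolution (Huang, 2026). In these lower-bound and debiasing results, the analyst does not choose where to measure the covariates. We know of no lower bound for the semiparametric model that covers such choices.

### 1.2 Our Contributions

We work with the log-linear model, a scalar target parameter and the class of covariate maps in Assumption 1.

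The main result is a lower bound on the number of covariate evaluations for Poisson patterns. It allows each location to depend on the whole pattern and on all earlier evaluations. Its exponent has four regimes, determined by smoothness in the covariate domain and regularity in the spatial domain.

We then show that the exponent is attained in every regime. Uniform dummy points are optimal in the first two regimes. In the other two, every scheme fixed in advance loses a power of $n$, and a multilevel scheme guided by the events attains the optimal exponent.

One consequence concerns the case $\alpha=\beta=l$ studied by Lin et al. With any budget that grows faster than the area, their requirement $l>q+1$ can be lowered to $l\ge q/4$. With a budget $n^{1+o(1)}$, it can be lowered no further.

Section 2 sets up the problem and Section 3 states the lower bound. Section 4 constructs the estimators and Section 5 gives their asymptotic properties. All proofs are in the Supplementary Material.

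## 2 Semiparametric Spatial Point Processes with a Quadrature Budget

Let $n$ be a power of $4$ and let $A_n=[0,\sqrt n)^2$. The covariates are measurable maps $y_u\in[-1,1]$ and $z_u\in[0,1]^q$. We observe a point process $X$ on $A_n$ with intensity
$$\lambda(u)=\exp\{\theta^*y_u+\eta^*(z_u)\}.$$
Let $(Y,Z)$ be the covariates at a uniformly distributed location, and put
$$p_\theta(z)=\frac{E(Ye^{\theta Y}\mid Z=z)}{E(e^{\theta Y}\mid Z=z)}.$$
For every bounded function $w$,
$$\int_{A_n}\{y_u-p_\theta(z_u)\}e^{\theta y_u}w(z_u)\,du=0.\tag{1}$$
The least favorable direction of Lin et al. is $-p_{\theta^*}$. Their profile score and sensitivity are
$$U^\circ(\theta)=\sum_{x\in X}\{y_x-p_\theta(z_x)\},\qquad S_n=\int_{A_n}\{y_u-p_{\theta^*}(z_u)\}^2\lambda(u)\,du,$$
and $S_n^{-1}$ is their efficiency bound for Poisson processes.

We write $\|\cdot\|_\alpha$ for the usual Hölder norm on $[0,1]^q$, which controls derivatives of order less than $\alpha$ and the Hölder constants of the highest ones. Dyadic squares are half-open.

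**Assumption 1 (The class $\mathcal M_n$).** Fix $q\ge1$, $\alpha,\beta>0$, $0\le\gamma<2/q$ and $L\ge4$, all known to the analyst. The class $\mathcal M_n$ consists of all $(\theta^*,\eta^*,y,z)$ satisfying the following conditions.

- (C1) *(Smooth nuisance effect)* $|\theta^*|\le1$ and $\|\eta^*\|_\alpha\le L$.
- (C2) *(Identification)* $Z$ has a density with values in $[1/L,L]$, and $E\,\mathrm{var}(Y\mid Z)\ge1/L$.
- (C3) *(Smooth least favorable direction)* $\|p_\theta\|_\beta\le L$ for $|\theta|\le2$.
- (C4) *(Spatial regularity)* $|z_u-z_v|_\infty\le L\ell^\gamma$ whenever $u$ and $v$ lie in one dyadic square of side $\ell\le1$.

Condition (C4) holds for $\gamma$-Hölder maps, and it also permits the jumps between pixels that occur in rasters. It is vacuous for $\gamma=0$. The range of $\gamma$ omits only its endpoint: if $\gamma>2/q$, the image of $z$ has measure at most $n\ell^{-2}(L\ell^\gamma)^q\to0$ as $\ell\to0$, contradicting (C2). We impose no spatial regularity on $y$.

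**Definition 1 (Procedure with budget $N$).** A procedure observes $X$ and the covariates at all points of $X$. It then evaluates $(y_u,z_u)$ at no more than $N$ further locations and returns an estimate $\hat\theta$. Each location may depend on everything seen so far and on external randomness. The procedure is *non-adaptive* if the locations depend on the external randomness only.

**Example 1 (Standard schemes).** Uniform grids, uniform Poisson dummy points and stratified dummy points are non-adaptive. The weights and the estimator may depend on the data in any way, so Dirichlet weights and the logistic approximation are covered.

**Example 2 (Adaptive schemes).** A procedure may refine a grid near the events, follow level sets of $z$, or search for locations whose nuisance covariates match those of an event.

A sequence of procedures is *root-$n$ consistent* if $\sqrt n(\hat\theta-\theta^*)=O_p(1)$ along every sequence of members of $\mathcal M_n$. For Poisson $X$, it is *efficient* if $S_n^{1/2}(\hat\theta-\theta^*)\to_dN(0,1)$ along every such sequence.

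## 3 Lower Bound on the Number of Quadrature Points

Define
$$r_0=\frac{q}{2(\alpha+\beta)},\qquad r_1=\frac{q+2/\gamma}{q+2\beta},\qquad \zeta=1-\frac{\gamma(q+2\beta)}2,$$
with $r_1=\infty$ when $\gamma=0$. If $r_1\le1$, then $2\beta\ge2/\gamma>q$, so $r_1>2q/(q+2\beta)>q/(2\beta)>r_0$. Hence $r_0\ge r_1$ implies $r_1>1$, and the following four cases define an exponent $r^*$.

| Regime | Condition | $r^*$ |
|---|---|---|
| Linear | $r_0\le1$ | $1$ |
| Uniform sampling | $1<r_0\le r_1$ | $r_0$ |
| Adaptive | $r_0>r_1$ and $\zeta>0$ | $r_1+\zeta(r_0-r_1)$ |
| Saturated | $r_0>r_1$ and $\zeta\le0$ | $r_1$ |

We call the parameters *regular* unless $r_0=r_1$ or the regime is saturated.

**Theorem 1 (Lower Bound for Poisson Processes).** Suppose Assumption 1 holds and $X$ is Poisson. Consider procedures with budgets $N_n$.

(i) Let the parameters be regular. If $\liminf N_n/n^{r^*}=0$, no procedure is root-$n$ consistent. If $\liminf N_n/n^{r^*}<\infty$, no procedure is efficient.

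(ii) For all parameters and every $\epsilon>0$, no procedure with $N_n=O(n^{r^*-\epsilon})$ is root-$n$ consistent.

(iii) For non-adaptive procedures, both conclusions of (i) hold for all parameters, with $\max(1,r_0)$ in place of $r^*$.

For example, let $q=12$ and $\alpha=\beta=1$. Non-adaptive procedures need of order $n^3$ points for every $\gamma$. The exponent $r^*$ equals $3$ for $\gamma\le1/15$, $17/8$ for $\gamma=1/8$, and $13/7$ for $\gamma=1/7$.

**Remark (The construction).** Split the covariate domain into $K$ strata. In each stratum, tilt the target covariate by $\pm b$ and the nuisance effect by $\pm a$, with linked signs. This imitates a change of size $ab$ in $\theta$. Linked signs follow Birgé and Massart (1995) and Robins et al. (2009), and we use flat-topped bumps as in Kennedy et al. (2024).

The additional difficulty is to hide the signs from an analyst who can probe the maps. We scatter each stratum over $b^{-2}$ pixels and shuffle the pixels as widely as (C4) allows. With that many pixels, reading a stratum completely yields no more information per evaluation, up to a constant, than sampling it. In the resulting examples $y$ is binary and $Z$ is exactly uniform.

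## 4 Estimation with a Quadrature Budget

### 4.1 Leave-in residuals

A resolution $h=2^{-k}$ splits $[0,1]^q$ into $K=h^{-q}$ cubes, which we call strata. A *dummy pattern of order $(h,m)$* is a Poisson process $D$ on $A_n$ with intensity $\rho=mK/n$, independent of $X$. Its points carry independent uniform marks on $[0,1]$. Let $D^\theta$ consist of the points $v\in D$ whose mark is at most $e^{\theta y_v-2}$. All polynomials below have degree less than $\max(\alpha,\beta)$.

**Definition 2 (Leave-in Residual).** For $u\in A_n$, take $u$ together with the points of $D^\theta$ whose nuisance covariates lie in the stratum of $z_u$. Regress $y$ on polynomials in $z$ over these points by least squares. The leave-in residual $\psi(u;\theta)$ is the residual at $u$.

Throughout, $c$ and $C$ denote positive constants that depend only on $(q,\alpha,\beta,\gamma,L)$, unless stated otherwise.

**Proposition 2 (Properties of Leave-in Residuals).** Suppose Assumption 1 holds and $|\theta|\le2$. Then $\Delta(u)=\psi(u;\theta)-\{y_u-p_\theta(z_u)\}$ satisfies
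$$E\int\Delta^2\,du\le Cn(m^{-1}+h^{2\beta}),\qquad \Big|E\int\Delta(u)e^{\theta y_u+\eta^*(z_u)}\,du\Big|\le Cnh^{\alpha+\beta}.$$

The second bound does not involve $m$, so a bounded number of dummy points per stratum suffices. Including $u$ in its own regression lets the Mecke formula turn this bias into the product of two approximation errors, familiar from Donald and Newey (1994).

The estimators have tuning constants $M\ge1$ and $\epsilon\in(0,1)$. The *single-level score* uses $m=M$ and the coarsest resolution with $K\ge Mn^{\max(1,r_0)}$:
$$U(\theta)=\sum_{x\in X}\psi(x;\theta).\tag{2}$$
It evaluates the covariates on all of $D$ and is non-adaptive.

### 4.2 Multilevel framework

When $r_0>r_1$, we replace (2) by a multilevel score. It combines multilevel Monte Carlo (Heinrich, 2001; Giles, 2008) with a branch-and-bound search of the kind used in Lipschitz optimization (Shubert, 1972). Put
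$$h_k=2^{-k},\qquad K_k=h_k^{-q},\qquad m_k=h_k^{-2\beta},\qquad \rho_k=m_kK_k/n.$$
Let $k_0$ and $k_1$ be the smallest integers with $K_{k_0}\ge n^{r_1}$ and $K_{k_1}\ge Mn^{r_0}$. All dummy patterns and thinnings below are independent.

*Step 1 (Base level).* Evaluate a whole dummy pattern of order $(h_{k_0},m_*)$, where $m_*=\log^2n$. In each stratum, fit a polynomial $\hat p$ to $y$ by least squares on $D^\theta$ alone. Use monomials in coordinates that rescale the stratum to $[0,1]^q$, and set $\hat p=0$ if their Gram matrix has an eigenvalue below $c_0m_*$. The constant $c_0$ is fixed in the proof of Lemma 3. Put $\psi_*(u;\theta)=y_u-\hat p(z_u)$.

*Step 2 (Finer levels).* Let $\psi_{k_0}$ be the average of $\lceil m_{k_0}/m_*\rceil$ further independent copies of $\psi_*$. For $k_0<k\le k_1$, let $\psi_k$ be the leave-in residual from a dummy pattern of order $(h_k,m_k)$. These patterns are not yet evaluated.

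*Step 3 (Random thinning).* Let $v_k=(K_k/K_{k_1})^{\zeta/2}$ if $\zeta>0$, and $v_k=1/\log n$ otherwise. Form $X_k$ by retaining each event with probability $\pi_k=\min(1,Mh_k^{2\beta}/v_k)$. Define
$$U(\theta)=\sum_{x\in X}\psi_*(x;\theta)+\sum_{k=k_0+1}^{k_1}\frac1{\pi_k}\sum_{x\in X_k}\{\psi_k(x;\theta)-\psi_{k-1}(x;\theta)\}.\tag{3}$$

*Step 4 (Search).* To compute $\psi_j$ on $X_k$, for $j=k-1$ and $j=k$, start from the unit squares. Evaluate $z$ at the center of each current square, of side $\ell$. Discard the square if this value is at sup-distance more than $(L+1)\ell^\gamma$ from every $z_x$, $x\in X_k$. Split the retained squares into four, and continue while the new side is at least $\rho_j^{-1/2}$. Evaluate the level-$j$ dummy points only in the squares retained at the end.

*Step 5 (Solving the score equation).* For either (2) or (3), let $\hat\theta$ be the smallest point of the grid $\epsilon n^{-1/2}\mathbb Z\cap[-2,2]$ at which $U\le0$. Return $0$ if there is no such point or the budget runs out. The same evaluations serve all grid points.

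## 5 Asymptotic Properties

The upper bound does not require a Poisson process.

**Assumption 2 (Weak pairwise dependence).** The pair correlation function of $X$ satisfies $\sup_u\int_{A_n}|g(u,v)-1|\,dv\le L$.

Let $\bar N_n=n^{r^*}\log^2n$ in the saturated regime and $\bar N_n=n^{r^*}$ otherwise.

**Theorem 3 (Attainment).** Suppose Assumptions 1 and 2 hold. Use the score (2) if $r_0\le r_1$ and the score (3) if $r_0>r_1$.

(i) For suitable constants $M,\epsilon,C$, the estimator with budget $C\bar N_n$ is root-$n$ consistent.

(ii) If $N_n/\bar N_n\to\infty$, there are sequences $M_n,\epsilon_n$ for which the estimator with budget $N_n$ satisfies, uniformly over $\mathcal M_n$,
$$\hat\theta-\theta^*=S_n^{-1}U^\circ(\theta^*)+o_p(n^{-1/2}).\tag{4}$$
If $X$ is Poisson, this estimator is efficient.

(iii) For all parameters, the non-adaptive estimator based on (2) satisfies (i) and (ii) with $n^{\max(1,r_0)}$ in place of $\bar N_n$.

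Expansion (4) is the one behind the normal limit that Lin et al. obtain with exact integrals. Since $r^*=1$ exactly when $r_0\le1$, Theorems 1 and 3 give the following.

**Corollary 1 (Nearly Linear Budgets).** Suppose Assumption 1 holds and $X$ is Poisson. If $\alpha+\beta\ge q/2$, a budget $O(n)$ permits root-$n$ consistency, and an efficient procedure exists if and only if $N_n/n\to\infty$. If $\alpha+\beta<q/2$, no procedure with budget $n^{1+o(1)}$ is root-$n$ consistent.

## 6 Discussion

In the log-linear model, smoothness of the nuisance functions can be exchanged for covariate evaluations, and $r^*$ gives the rate of exchange. In the saturated regime, the exponent no longer depends on the smoothness of the nuisance effect.

The results have several limits. The lower bound is a worst case over covariate maps, and its maps jump across dyadic boundaries. We have not proved it for continuous maps or for spatially regular $y$. When $r_0=r_1$, and in the saturated regime, we determine the exponent but not the exact order. The estimators use the constants of Assumption 1, and the budget counts evaluations rather than arithmetic operations. Efficiency refers to Poisson processes; under clustering, weighting by the pair correlation can improve on the Poisson score (Guan et al., 2015). Vector targets and other links are not treated.

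# Supplementary Material

Throughout, $s=\alpha+\beta$ and $\kappa=\gamma q/2<1$. For $\gamma>0$ we use the identities
$$\kappa(1+2\beta/q)=1-\zeta,\qquad (1-\zeta)r_1=1+\kappa.\tag{A.1}$$

## S1 Proof of Main Theorems

### S1.1 Proof of the lower bound (Theorem 1)

For $T>0$, a *$T$-pair* is a sequence of two priors on $(\theta^*,\eta^*,y,z)$, indexed by $\sigma=\pm1$, with three properties:

- $\theta^*=\sigma\,\mathrm{artanh}(T/\sqrt n)$;
- a draw lies in $\mathcal M_n$ with probability tending to one;
- $S_n/n\to1$ in probability.

Given a procedure, let $P_\sigma$ be the resulting law of everything it observes, and let $\mathrm{KL}$ be the Kullback–Leibler divergence $\mathrm{KL}(P_+\|P_-)$. The next two lemmas are proved in Section S2.

**Lemma 1 (Shuffled Strata).** Let $1<r\le r_0$, $\tau\in(0,1)$ and $\Gamma,T>0$. There are constants $c_\tau,C_\tau>0$, independent of $\Gamma$ and $T$, with the following property. If $r<r_0$ or $T\le c_\tau\Gamma^{-s/q}$, there is a $T$-pair for which every procedure with budget $N_n$ has
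$$\mathrm{KL}\le CT^2(\tau+B_n)+o(1).$$
Here $C$ may depend on $r$ but not on $\tau,\Gamma,T$, and we may take
$$B_n=\begin{cases}N_n/(\Gamma n^r),& \text{if } r<r_1\text{ or the procedure is non-adaptive},\\ C_\tau N_n/\{\Gamma^\zeta n^{r_1+\zeta(r-r_1)}\},&\text{if } r>r_1.\end{cases}$$
No claim is made for adaptive procedures when $r=r_1$.

**Lemma 2 (Unknown Mean of the Target Covariate).** For every $T>0$ and every sequence $N_n$, there is a $T$-pair for which every procedure with budget $N_n$ has $\mathrm{KL}\le2T^2N_n/(n+N_n)+o(1)$.

*Step 1: Reduction to divergences.* Suppose that for every $T$ some $T$-pair has $\limsup\mathrm{KL}<1/2$. By Pinsker's inequality, the total variation distance is eventually at most $1/2$. Under one of the two priors, $\sqrt n|\hat\theta-\theta^*|\ge T$ then has probability at least $1/4$. This excludes root-$n$ consistency.

Suppose instead that some $T$-pair has $\limsup\mathrm{KL}<2T^2$. An efficient procedure would have $\sqrt n\hat\theta\to_dN(\sigma T,1)$ under $P_\sigma$. The divergence between these two limits is $2T^2$. This contradicts the data processing inequality and the weak lower semicontinuity of the divergence.

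Both arguments also apply along subsequences, so we may treat the lower limits in Theorem 1 as limits.

*Step 2: The case $r_0\le1$.* Here $r^*=1$. The bound in Lemma 2 tends to zero if $N_n=o(n)$, and has upper limit below $2T^2$ if $N_n=O(n)$. This proves all three parts in this case.

*Step 3: Parts (i) and (iii) for $r_0>1$.* Use Lemma 1 with $r=r_0$. Let $r'$ be $r^*$ in part (i) and $r_0$ in part (iii). In both parts, $B_n$ is $N_n/n^{r'}$ times a negative power of $\Gamma$, times a constant that may depend on $\tau$.

If $N_n=o(n^{r'})$, fix $T$, choose $\tau$ with $CT^2\tau<1/2$, and then choose $\Gamma$ so small that $T\le c_\tau\Gamma^{-s/q}$. Since $B_n\to0$, Step 1 excludes root-$n$ consistency.

If $N_n=O(n^{r'})$, choose $\tau<1/(2C)$. Then choose $\Gamma$ so large that $B_n\le\tau$, and put $T=c_\tau\Gamma^{-s/q}$. Now $\limsup\mathrm{KL}\le T^2$, and Step 1 excludes efficiency.

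*Step 4: Part (ii).* Regular parameters are covered by (i). Otherwise $r^*=r_1\in(1,r_0]$. Apply Lemma 1 with $\Gamma=1$ and $\max(1,r_1-\epsilon)<r<r_1$. Then $B_n\to0$, while $T$ and $\tau$ are arbitrary. ∎

### S1.2 Proof of the residual properties (Proposition 2)

The process $D^\theta$ is Poisson with intensity $\rho e^{\theta y_u-2}$. The Mecke formula (Last and Penrose, 2017, Theorem 4.1) states that, for nonnegative or integrable $F$,
$$\rho\int E\,F(u,D^\theta\cup\{u\})\,e^{\theta y_u-2}\,du=E\sum_{v\in D^\theta}F(v,D^\theta).\tag{A.2}$$
Let $\mathbf y,\mathbf p,\mathbf w$ be the vectors of values of $y$, $p_\theta(z)$ and $e^{\eta^*(z)}$ on $D^\theta$. Let $H$ be the orthogonal projection onto vectors that are polynomial in $z$ on each stratum. It depends only on the values of $z$, and its rank is at most $CK$. Given those values, the entries of $\mathbf y$ are independent, with means $\mathbf p$ and variances at most one.

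Taylor's theorem gives
$$|(I-H)\mathbf p|^2\le Ch^{2\beta}|D^\theta|,\qquad |(I-H)\mathbf w|^2\le Ch^{2\alpha}|D^\theta|.$$
Also $E|D^\theta|\le\rho n$. Hence (A.2) yields
$$E\int\Delta^2du\le\frac C\rho E|H\mathbf y-\mathbf p|^2\le\frac C\rho(K+h^{2\beta}\rho n),$$
which is the first claim. By (1) and (A.2),
$$E\int\Delta\,e^{\theta y_u+\eta^*(z_u)}du=\frac{e^2}\rho E\{\mathbf w^\top(I-H)\mathbf y\}=\frac{e^2}\rho E\big[\{(I-H)\mathbf w\}^\top(I-H)\mathbf p\big].$$
The Cauchy–Schwarz inequality gives the second claim. ∎

### S1.3 Proof of attainment (Theorem 3)

The following lemmas concern the scores without a cap on the budget. They hold uniformly under Assumptions 1 and 2, for (2) with any parameters and for (3) when $r_0>r_1$.

**Lemma 3 (Score Approximation).** For each $\epsilon\in(0,1)$ there is $M$ such that, for all large $n$ and all $|\theta|\le2$,
$$|E\{U(\theta)-U^\circ(\theta)\}|\le\epsilon^5(\sqrt n+n|\theta-\theta^*|),\qquad \mathrm{var}\{U(\theta)-U^\circ(\theta)\}\le\epsilon^{10}n.$$

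**Lemma 4 (Number of Evaluations).** Fix $M$. With probability tending to one, (2) is computed with at most $C_Mn^{\max(1,r_0)}$ evaluations, and (3) with at most $C_M\bar N_n$ evaluations.

*Step 1: The exact score.* Campbell's formulas, Assumption 2 and $2|f(u)f(v)|\le f(u)^2+f(v)^2$ give
$$\mathrm{var}\sum_{x\in X}f(x)\le C\int f^2du.\tag{A.3}$$
By (1), $EU^\circ(\theta)=-\int\{p_\theta(z_u)-p_{\theta^*}(z_u)\}\lambda(u)\,du$. The derivative $\partial_\theta p_\theta(z)$ is the conditional variance of $Y$ under the tilt $e^{\theta Y}$. It lies between $c\,\mathrm{var}(Y\mid Z=z)$ and $1$, and $|\partial_\theta^2p_\theta|\le8$. Moreover $\int\partial_\theta p_{\theta^*}(z_u)\lambda(u)\,du=S_n$. Therefore
$$cn\le S_n\le Cn,\qquad -EU^\circ(\theta)/(\theta-\theta^*)\ge cn,$$
and, by (A.3),
$$\|U^\circ(\theta)-U^\circ(\theta^*)+S_n(\theta-\theta^*)\|_{L^2}\le C\{\sqrt n|\theta-\theta^*|+n|\theta-\theta^*|^2\}.\tag{A.4}$$

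*Step 2: Root-$n$ consistency.* Take $\epsilon$ small and $M$ from Lemma 3. Write $\theta=\theta^*+t/\sqrt n$. For $|t|\ge1$, the mean $EU(\theta)$ has the sign of $-t$ and modulus at least $c\sqrt n|t|$. Also $\mathrm{var}\,U(\theta)\le Cn$.

Let $T\ge1$. By Chebyshev's inequality, $U$ has the strict sign of $-t$ at every grid point with $|t|\ge T$, except with probability
$$C\sum_{j\ge0}(T+j\epsilon)^{-2}\le C/(\epsilon T).$$
When this holds, $\sqrt n|\hat\theta-\theta^*|\le T+\epsilon$. With Lemma 4, this proves (i).

*Step 3: Linear expansion.* Take $T=\epsilon^{-2}$. There are at most $C\epsilon^{-3}$ grid points with $|t|\le2T$. At each of them, Lemma 3 and (A.4) give, for large $n$,
$$\|U(\theta)-U^\circ(\theta^*)+S_n(\theta-\theta^*)\|_{L^2}\le C\epsilon^3\sqrt n.$$
Outside an event of probability $C\epsilon$, all these remainders are at most $\epsilon\sqrt n$ in modulus and the sign property of Step 2 holds. Then $U(\hat\theta)\le0<U(\hat\theta-\epsilon/\sqrt n)$, which implies
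$$\sqrt n\,|\hat\theta-\theta^*-S_n^{-1}U^\circ(\theta^*)|\le C\epsilon.$$
If $N_n/\bar N_n\to\infty$, let $\epsilon_n$ decrease to zero slowly enough that these bounds and Lemma 4 remain valid within the budget. This gives (4).

For Poisson $X$, $U^\circ(\theta^*)$ is a centered Poisson sum with jumps bounded by $2$ and variance $S_n\to\infty$. It is therefore asymptotically normal after standardization, which completes (ii). The same steps applied to (2) prove (iii). ∎

## S2 Proof of Auxiliary Lemmas

### S2.1 A space-filling code

Choose an integer $d\ge2$ with $1-1/d\ge\kappa$. Given a point of $[0,1)^2$, interleave the binary digits of its two coordinates. Send every $d$-th digit to a number $v\in[0,1]$, and deal the remaining digits cyclically to the coordinates of $w\in[0,1]^q$. Call the resulting map $\Phi=(w,v)$.

The map $\Phi$ sends the uniform distribution to the uniform distribution. At least $\gamma qi$ of the first $2i$ digits go to $w$. Hence, on a dyadic square of side $2^{-i}$, the first $\lfloor\gamma i\rfloor$ digits of each coordinate of $w$ are constant.

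### S2.2 Shuffled strata (Lemma 1)

All statements are for sufficiently large $n$.

*Step 1: The covariate maps.* Choose $h=2^{-k}$, with $k$ even, so that $K=h^{-q}\in[\Gamma n^r,4^q\Gamma n^r]$. Then $\mu=n/K\to0$. Fix a smooth function $\chi:[0,1]^q\to[0,1]$ that vanishes near the boundary and equals one on a set of measure at least $1-\tau$.

For a small constant $c'_\tau$, let $b$ be the power of two in $(c'_\tau h^\beta/2,\,c'_\tau h^\beta]$. Put
$$m=b^{-2},\qquad t=T/\sqrt n,\qquad a=t/b,\qquad \delta=\mathrm{artanh}\,t.$$
With $c_\tau=(c'_\tau)^24^{-s}/2$, the hypothesis gives $a\le c'_\tau h^\alpha$. Thus $a,b\to0$. Also $m=O(n^{\beta/s})$, so $m\le n$.

Divide $A_n$ into $mK$ dyadic squares, called *pixels*, of side $2^{-i_0}$. Here $4^{i_0}=mK/n$. Let $k'=\lfloor\gamma i_0\rfloor$, and divide $[0,1]^q$ into $R=2^{k'q}$ cubes, called *blocks*. Then
$$2^{-q}(mK/n)^\kappa\le R\le(mK/n)^\kappa\le K,\tag{B.1}$$
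so $k'\le k$ and each block is a union of $K/R$ strata.

Apply $\Phi$ to the position of $u$ in its unit square, and assign $u$ to the block given by the first $k'$ digits of $w$. This assignment is constant on pixels. Each block receives $J=mK/R\ge n$ pixels.

Give the strata independent uniform signs $\omega_j$. Stratum $j$ has $m$ *slots*, of which $m(1+b)/2$ carry the label $\omega_j$ and the rest carry $-\omega_j$. Independently in each block, match the slots with the pixels by a uniform random bijection.

Suppose $u$ lies in a pixel matched with a slot of stratum $j$ and label $l$. Let $(w,v)$ be $\Phi$ applied to the rescaled position of $u$ in the pixel, and write $\chi_u=\chi(w)$. Set
$$z_u=(\text{lower corner of stratum }j)+hw,\qquad y_u=\begin{cases}l,&v\le(1+\chi_u)/2,\\-l,&\text{otherwise.}\end{cases}$$
Under prior $\sigma$, the intensity is
$$\lambda_\sigma(u)=(1+\sigma ty_u)(1-\sigma a\omega_j\chi_u).$$

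*Step 2: Membership in $\mathcal M_n$.* Since $1+\sigma ty=\sqrt{1-t^2}\,e^{\sigma\delta y}$ for $y=\pm1$, the intensity is log-linear with $\theta^*=\sigma\delta$. On stratum $j$, in the rescaled coordinate $w$,
$$\eta^*=\tfrac12\log(1-t^2)+\log\{1-\sigma a\omega_j\chi(w)\},\qquad p_0=b\omega_j\chi(w),\qquad p_\theta=\frac{\tanh\theta+p_0}{1+p_0\tanh\theta}.$$
The bounds $a\le c'_\tau h^\alpha$ and $b\le c'_\tau h^\beta$ give (C1) and (C3) when $c'_\tau$ is small. The variable $Z$ is uniform and $\mathrm{var}(Y\mid Z)\ge1-b^2$. This gives (C2), and $S_n/n\to1$.

On a dyadic square of side $2^{-i}$ with $i\le i_0$, the block assignment fixes $\lfloor\gamma i\rfloor$ digits of each coordinate of $z$. For $i>i_0$, at least $k+\lfloor\gamma(i-i_0)\rfloor\ge\gamma i-2$ digits are fixed. Thus (C4) holds with constant $4$, and the priors form a $T$-pair.

*Step 3: A more informative experiment.* Call a pixel *open* once its stratum and label have been disclosed. These determine the covariates on the whole pixel. We give the procedure additional information, which can only increase the divergence:

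- all pixels containing events are opened at the start;
- each evaluation opens its pixel, disclosing first the stratum and then the label;
- if an evaluation opens a pixel of a stratum $j$ that already has at least $m/8$ open pixels, then $\omega_j$ is disclosed just before the label.

Let $Q$ be the law with the same random maps and an independent unit-rate Poisson pattern. Under $Q$, a newly opened pixel is a uniform draw from the remaining slots of its block. The law of its stratum does not depend on $\omega$, and its label is a draw without replacement from that stratum. Hence the $\omega_j$ are independent given any history.

Let $n_j$ be the number of events in pixels of stratum $j$, and let $Y_j$ be the sum of their values of $y$. The integral of $\lambda_\sigma$ over those pixels is
$$\mu\Big\{1-\sigma\omega_ja(1-b^2)\textstyle\int\chi-t^2\int\chi^2\Big\}.$$
On the joint space of maps and patterns, the Poisson likelihood formula therefore gives
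$$\frac{dP_\sigma}{dQ}=G\prod_j\exp\{\sigma(\delta Y_j+\omega_j\xi_j)\},\qquad \xi_j=a(1-b^2)\mu\int\chi-\sum_x\mathrm{artanh}(a\chi_x).\tag{B.2}$$
The sum runs over the events of stratum $j$. The factor $G$ depends on $X$ but not on $\sigma$ or $\omega$, and $|\xi_j|\le2a(n_j+\mu)$.

The density (B.2) is a function of the initial information and $\omega$. Consequently, given the history and $\omega$, the next draw has the same law under $P_+$, $P_-$ and $Q$. Also, at every time the posterior laws of $\omega_j$ under $P_\pm$ are the tilts by $e^{\pm\omega_j\xi_j}$ of a common law. Their means differ by at most $2|\xi_j|$, and their divergence is at most $2\xi_j^2$.

*Step 4: Divergence of the initial information.* Let $I_j$ be the unordered collection of labels and rescaled point patterns of the nonempty pixels of stratum $j$. The $I_j$ are independent under each law. By (B.2), the log-likelihood ratio of the initial information is $\sum_j\Lambda_j$, where
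$$\Lambda_j=2\delta Y_j+2\,\mathrm{artanh}(\bar\omega_j\tanh\xi_j),\qquad \bar\omega_j=E_Q(\omega_j\mid I_j),$$
and $\Lambda_j$ is the log-likelihood ratio of $I_j$.

We claim that $|\bar\omega_j|\le4bn_j$. If $n_j\le m/8$, the posterior odds under $Q$ are a product of at most $n_j$ factors, each in $[(1+8b)^{-1},1+8b]$, and the claim follows. If $n_j>m/8$, then $4bn_j>1/(2b)\ge1$.

By convexity, $|\mathrm{artanh}(\bar\omega\tanh\xi)|\le|\bar\omega\xi|$. Hence $|\Lambda_j|\le Ctn_j^2$, and in particular $\Lambda_j=0$ if $n_j=0$.

Suppose next that stratum $j$ contains a single event $x$, and that $\chi_x=1$. If its label is $l$, then $Y_j=l$, $\bar\omega_j=bl$ and $|\xi_j+\mathrm{artanh}\,a|\le a\mu$. At $\xi_j=-\mathrm{artanh}\,a$ the two terms of $\Lambda_j$ cancel, because $ab=t$. The derivative of $\Lambda_j$ in $\xi_j$ is at most $2b$ in modulus, so $|\Lambda_j|\le2t\mu$.

Since $\lambda_\sigma\le4$, the probability of an event with $\chi_x\ne1$ in stratum $j$ is at most $4\mu\tau$. Also $E_\sigma\{n_j^4\,1(n_j\ge2)\}\le C\mu^2$. Thus $E_\sigma\Lambda_j^2\le Ct^2\mu(\tau+\mu)$.

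For positive densities $f_+,f_-$ we have $(f_+-f_-)\log(f_+/f_-)\le(f_++f_-)\log^2(f_+/f_-)$. Therefore the divergence of the initial information is at most
$$\sum_j(E_+\Lambda_j^2+E_-\Lambda_j^2)\le CT^2(\tau+\mu).\tag{B.3}$$

*Step 5: Divergence added by the evaluations.* We use the chain rule. The choice of a location and the disclosure of its stratum contribute nothing.

Suppose the stratum is $j$, and that it has $i<m/8$ open pixels, whose labels sum to $V$. Given $\omega_j$, the new label equals $+1$ with probability
$$\frac12+\frac{mb\omega_j-V}{2(m-i)}\in\Big[\frac17,\frac67\Big].$$
By Step 3, the probabilities under $P_+$ and $P_-$ differ by at most $Cb|\xi_j|$. The label therefore contributes at most $Cb^2\xi_j^2$.

Let $M_j$ be the number of pixels of stratum $j$ opened by evaluations. The sign $\omega_j$ is disclosed at most once, and later labels from that stratum contribute nothing. If it is disclosed, then $M_j\ge1$ and $m\le8(n_j+M_j)$. Because $mb^2=1$, the disclosure contributes at most
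$$2\xi_j^2=2mb^2\xi_j^2\le16(n_j+1)M_jb^2\xi_j^2.$$
Put $c_j=n_j^3+\mu$, and note that $(n_j+1)(n_j+\mu)^2\le8c_j$. The evaluations contribute in total at most
$$Ct^2E_+\sum_jc_jM_j.\tag{B.4}$$

*Step 6: Which strata can be reached.* For a block $\mathcal B$, let $W_{\mathcal B}=\sum_{j\in\mathcal B}c_j$. Let $n_{\mathcal B}$ and $N_{\mathcal B}$ be the numbers of events and evaluations in its pixels.

While at least $J/2$ of its pixels are closed, an evaluation opens a pixel of a given stratum with conditional probability at most $2m/J=2R/K$. Its expected contribution to $\sum_jc_jM_j$ is then at most $2RW_{\mathcal B}/K$.

If fewer than $J/2$ pixels ever remain closed, all further contributions from the block total at most $mW_{\mathcal B}$. In that case $N_{\mathcal B}\ge J/4$ unless $n_{\mathcal B}>J/4$, and $N_{\mathcal B}\ge J/4$ implies $mW_{\mathcal B}\le4RN_{\mathcal B}W_{\mathcal B}/K$.

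The count $n_{\mathcal B}$ is dominated by a Poisson variable with mean $4n/R=o(J)$. Since $J\ge n$, the event $n_{\mathcal B}>J/4$ has probability at most $e^{-cn}$. Its contribution is $o(1)$ by the Cauchy–Schwarz inequality. Hence
$$E_+\sum_jc_jM_j\le\frac{6R}KE_+\sum_{\mathcal B}N_{\mathcal B}W_{\mathcal B}+o(1).\tag{B.5}$$

The $n_j$ are independent, and $E_+n_j^i\le C_i\mu$ for every integer $i\ge1$. In particular $E_+W_{\mathcal B}\le Cn/R$. There are three cases.

*Non-adaptive procedures.* Here $N_{\mathcal B}$ is independent of $W_{\mathcal B}$. So (B.5) is at most $CnN_n/K+o(1)$.

*The case $r<r_1$.* If $\gamma=0$, then $R=1$. If $\gamma>0$, then (A.1) and (B.1) give
$$R/n\asymp(K/n^{r_1})^{1-\zeta},\tag{B.6}$$
for every $r$, with constants that may depend on $\tau$ but not on $\Gamma$. In both situations $R\le n^{1-\epsilon'}$ for some $\epsilon'>0$. Rosenthal's inequality gives $E_+|W_{\mathcal B}-E_+W_{\mathcal B}|^i\le C_i(n/R)^{i/2}$ for $i\ge2$. For a large fixed $i$,
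$$E_+\max_{\mathcal B}W_{\mathcal B}\le Cn/R+C_iR^{1/i}(n/R)^{1/2}\le Cn/R.$$
Since $\sum N_{\mathcal B}\le N_n$, (B.5) is again at most $CnN_n/K+o(1)$.

*The case $r>r_1$.* By (B.6), $R\ge n^{1+\epsilon'}$ for some $\epsilon'>0$. Now $W_{\mathcal B}\le n_{\mathcal B}^3+1$. For a fixed integer $i>1+1/\epsilon'$,
$$E_+\max_{\mathcal B}W_{\mathcal B}\le1+i^3+\sum_{\mathcal B}E_+\{n_{\mathcal B}^3\,1(n_{\mathcal B}\ge i)\}\le1+i^3+C_iR(n/R)^i\le C.$$
So (B.5) is at most $CRN_n/K+o(1)$. By (B.6),
$$R/K\le C_\tau n/\{\Gamma^\zeta n^{r_1+\zeta(r-r_1)}\}.$$

In each case, (B.4) is at most $CT^2B_n+o(1)$. Adding (B.3) proves the lemma. ∎

### S2.3 Unknown mean of the target covariate (Lemma 2)

Let $(z_u,v_u)$ be $\Phi$ applied to the position of $u$ in its unit square. Split the range of $v$ into $J$ equal intervals. Their preimages are *cells* of area $n/J$, and $z$ is uniformly distributed on each cell.

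Put $t=T/\sqrt n$ and $b=tn/(n+N_n)$. Under prior $\sigma$, the cells receive independent labels $\pm1$ with mean $-\sigma b$. Let $y_u$ be the label of the cell containing $u$, and let $\lambda=1+\sigma ty$. Then $\theta^*=\sigma\,\mathrm{artanh}\,t$, while $\eta^*$ and $p_\theta$ are constant in $z$. If $J\to\infty$ with $n$, the average label tends to zero in probability, and the priors form a $T$-pair.

Fix $n$ and let $J\to\infty$. The cells are independent, and the probability that a cell is empty does not depend on $\sigma$. A cell has label $l$ and exactly one event with probability
$$\frac n{2J}(1-\sigma bl)(1+\sigma tl)+O(J^{-2}).$$
Cells with several events contribute $O(1/J)$ in total. Hence the divergence of the pattern and its covariates tends to
$$2n(t-b)(\mathrm{artanh}\,t-\mathrm{artanh}\,b).$$
An evaluation either repeats a known label or discloses that of an empty cell. Such a label is conditionally independent of the history, with mean tending to $-\sigma b$. In the limit, each evaluation contributes at most $2b\,\mathrm{artanh}\,b$.

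Taking $J=J_n$ large enough gives
$$\mathrm{KL}\le\{2+o(1)\}\{n(t-b)^2+N_nb^2\}+o(1)=2T^2N_n/(n+N_n)+o(1).\qquad∎$$

### S2.4 Score approximation (Lemma 3)

*Step 1: One level.* Let $\Delta$ be any of the residuals in Section 4 minus $y_u-p_\theta(z_u)$. Its restrictions to the preimages of different strata are independent. Each preimage has area at most $Ln/K\le L$, because every level has $K\ge n$. Conditioning on the dummy patterns, (A.3) and the Cauchy–Schwarz inequality on each preimage give
$$\mathrm{var}\sum_{x\in X}\Delta(x)\le CE\int\Delta^2du+\mathrm{var}\int\Delta\lambda\,du\le CE\int\Delta^2du.\tag{B.7}$$
For a leave-in residual, Proposition 2 and $|e^{\theta^*y}-e^{\theta y}|\le C|\theta-\theta^*|$ give
$$\Big|E\sum_{x\in X}\Delta(x)\Big|\le Cnh^s+Cn|\theta-\theta^*|(m^{-1}+h^{2\beta})^{1/2}.\tag{B.8}$$
If $K\ge Mn^{r_0}$, then $nh^s\le M^{-s/q}\sqrt n$. For the score (2), $m=M$ and $h\to0$, so the lemma follows by taking $M$ large.

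*Step 2: The base level of (3).* Write $h=h_{k_0}$. By (C2), the expected Gram matrix in each stratum is at least $2c_0m_*I$ for a constant $c_0>0$. This is the constant used in Step 1 of Section 4.2. The entries are Poisson sums of bounded terms. By Bernstein's inequality, the fit in a given stratum is set to zero with probability at most $Ce^{-cm_*}\le1/n$.

Otherwise, condition on the values of $z$ at the dummy points, and let $m'$ be their number in the stratum. Then $\hat p(z)$ has variance at most $C/m_*$. Least squares reproduces polynomials, so its bias is at most $Ch^\beta m'/m_*$. Therefore
$$|E\hat p(z)-p_\theta(z)|\le Ch^\beta,\qquad E\{\hat p(z)-p_\theta(z)\}^2\le C/m_*,$$
where we used $1/n\le h^{2\beta}\le1/m_*$ for large $n$.

Let $\Delta_*$ and $\Delta_k$ correspond to $\psi_*$ and $\psi_k$. Averaging the copies for $k=k_0$, and using Proposition 2 for $k>k_0$, gives
$$E\int\Delta_*^2du\le Cn/m_*,\qquad E\int\Delta_k^2du\le Cnh_k^{2\beta}\quad(k_0\le k\le k_1).\tag{B.9}$$

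*Step 3: Telescoping.* Given $X$ and all dummy patterns, the mean of $U-U^\circ$ over the thinnings is
$$\sum_{x\in X}\{\Delta_*(x)-\Delta_{k_0}(x)+\Delta_{k_1}(x)\}.$$
The first two terms have the same expectation, and (B.8) bounds that of the third. By (B.7) and (B.9), the variance of this sum is $o(n)$. The expected conditional variance due to thinning is
$$\sum_k(\pi_k^{-1}-1)E\int(\Delta_k-\Delta_{k-1})^2\lambda\,du\le\frac{Cn}M\sum_kv_k\le\frac{Cn}M.$$
Taking $M$ large completes the proof. ∎

### S2.5 Number of evaluations (Lemma 4)

For (2), the number of evaluations is Poisson with mean $MK\le2^qM^2n^{\max(1,r_0)}$, and the claim follows.

For (3), the base level uses a Poisson number of evaluations with mean $O(n^{r_1}\log^2n)$. This is $O(\bar N_n)$, since $r^*>r_1$ when $\zeta>0$.

For large $n$, we have $m_j\le n\le K_j$ at every level. Hence $1\le\rho_j\le K_j$, and every side length $\ell$ used in the search satisfies
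$$h_j\le\rho_j^{-1/q}\le\rho_j^{-\gamma/2}\le\ell^\gamma.$$
By (C4), the search never discards a square containing a dummy point in the stratum of some $z_x$, $x\in X_k$. It therefore computes (3) exactly.

On a retained square of side $\ell$, all values of $z$ are within $(2L+1)\ell^\gamma$ of some $z_x$. By (C2), the retained squares have total area at most $Cn|X_k|\ell^{2\kappa}$. Their number is at most $Cn|X_k|\ell^{2\kappa-2}$. Since $\kappa<1$, summing over $\ell$ shows that the search evaluates at most $n+Cn|X_k|\rho_k^{1-\kappa}$ centers. Given $X_k$, the number of dummy points it evaluates is Poisson with mean at most $Cn|X_k|\rho_k^{1-\kappa}$.

By (A.3), $|X_k|$ has mean and variance at most $Cn\pi_k$. Also $n\pi_k\ge c_Mn^{\alpha/s}$, and there are $O(\log n)$ levels. Chebyshev's inequality and a union bound show that, with probability tending to one, the cost at every level $k$ is at most
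$$Cn^2\pi_k\rho_k^{1-\kappa}\le\frac{CM}{v_k}\,n^{1+\kappa}K_k^{\zeta}=\frac{CM}{v_k}\,n^{r_1}\Big(\frac{K_k}{n^{r_1}}\Big)^{\zeta},$$
where we used (A.1).

If $\zeta>0$, these bounds increase geometrically in $k$, and their sum is at most $C_Mn^{r_1+\zeta(r_0-r_1)}$. If $\zeta\le0$, each is at most $CMn^{r_1}\log n$, and their sum is at most $C_Mn^{r_1}\log^2n$. ∎
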